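# Identifying Markov chain models with many transitions from dose-dependent time-to-event data: a spectral curve approach

Claude

*Autonomous unpublished manuscript*

## Abstract

One phase-type distribution determines at most $2N-1$ rates of an $N$-state Markov chain, and in general it does not determine the transition graph. We show that both limits can be overcome by recording the distribution at $N$ concentrations of a ligand. We study *binding models*: chains with one event-producing state, graded by the number of bound ligands, with reversible mass-action binding steps. The distributions determine a plane curve, and the inverse problem reduces to splitting a divisor on this curve.

Under an explicit regularity condition, which holds for generic rates when the silent states communicate, only finitely many binding models with at most $N$ states fit the data. This is true even for complete transition graphs. At most one of these models satisfies detailed balance. Without detailed balance, we prove that the graph and all rates are unique, for generic rates, in a class of all-or-nothing models. This class contains the promoter with $m\ge3$ sites that is active only when fully occupied, with all $m2^m$ rates free. Outside the class, a four-state example has two solutions on an open set of rates. All results concern exact distributions.

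**Keywords:** Markov chains, phase-type distribution, inverse problem, spectral curve, determinantal representation, transcriptional bursting.

## 1 Introduction

Finite Markov chains are a standard description of promoters, ion channels and enzymes. Usually only certain events are visible, such as transcription initiations [2, 3], and the states behind them must be inferred. When a single state produces the events, the intervals between them are independent and follow a phase-type distribution.

Radulescu et al. [1] studied the inverse problem for these distributions, and their work brings out two obstacles. First, a chain with $N$ states gives a distribution with only $2N-1$ parameters, so a model with more rates cannot be identified. Second, different graphs can give exactly the same distribution. For $N=3$ they find four such variants, and propose to separate them by measurements of another kind, such as state occupancies. The same obstacles are known for ion channels [4–7] and for compartmental models [8, 9]. They exclude many mechanistic models. A promoter with $m$ binding sites has $2^m$ states and $m2^m$ transitions, which is too many for every $m\ge2$.

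Our aim is to identify such models, including their graph, from time-to-event data alone. We use the fact that experiments are often repeated at several doses of a regulator. For instance, the HIV-1 promoter was imaged at three levels of the protein Tat [2]. Kienker [5] observed that dependence on a ligand can restrict the class of equivalent models without always singling out one. The difficulty is that the similarity transformation between two equivalent models may change with the dose. Mean responses are not enough, since an equilibrium binding curve depends on very few combinations of the parameters [10].

We work with binding models (Definition 1), observed in the steady state at $N$ doses. A model is compared with all binding models that have at most $N$ states, whatever their graph. We prove three results.

1. For regular data (Definition 2), the inverse problem has finitely many solutions (Theorem 7). Generic rates give regular data whenever the silent states communicate. The number of transitions can be as large as $N(N-1)$.
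2. For regular data, at most one solution satisfies detailed balance (Theorem 8).
3. For all-or-nothing models (Definition 9) with generic rates, the solution is unique, with no detailed balance assumed (Theorem 15). These models have at least three sites, one empty state and one saturated state, which produces the events. They also satisfy two connectivity conditions.

Our starting point is the classical correspondence between determinantal representations of a plane curve and divisors on it, due to Dixon, Vinnikov and others [11–14]. The first half of Theorem 7 adapts it to Markov generators. The passage from similarity classes to transition graphs, and the two uniqueness theorems, are to our knowledge new. The main step out of equilibrium is to show that, among exponentially many splittings of a divisor, only one is compatible with binding one ligand at a time.

Section 2 solves the direct problem and Section 3 proves finiteness. Sections 4 and 5 prove uniqueness at equilibrium and out of equilibrium. Section 6 describes the degeneracy that remains, and Section 7 applies the results to promoter models.

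## 2 Dose-dependent phase-type distribution, direct problem

### 2.1 Binding models

Consider a continuous-time chain on the states $1,\dots,N$. In state $N$, called ON, events occur at a rate $k_0>0$ and leave the state unchanged. This is the model with return to $N$ of [1]. The other $n=N-1\ge1$ states are called OFF.

In an *affine model*, the generator at dose $c>0$ is irreducible and equals $R(c)=R_0+cR_1$, where $R_0$ and $R_1$ are generators. We write

$$R(c)=\begin{pmatrix}A&\beta\\ \gamma&-\gamma\mathbf 1\end{pmatrix},\qquad A=A_0+cA_1,\qquad \beta=-A\mathbf 1 .$$

Models that differ by a relabelling of the OFF states are identified.

**Definition 1.** An affine model is a *binding model* if there is a map $\ell$ from the states onto $\{0,\dots,m\}$, $m\ge1$, called the *level*, with the following properties. Each transition $x\to y$ changes the level by at most one. Its rate is $c\,k_{xy}$ if it raises the level (binding), and $k_{xy}$ if it lowers the level (unbinding) or preserves it (conformational). Furthermore:

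- **(B1)** $x\to y$ is a binding transition if and only if $y\to x$ is an unbinding transition.
- **(B2)** Every OFF state of level less than $m$ has a binding transition. Every OFF state of positive level has an unbinding transition.
- **(B3)** A state of level $m-1$ has at most one binding transition.

The level counts bound ligands, and (B3) says that one site is left at level $m-1$. Conformational transitions are arbitrary and may be irreversible.

Let $b_x$ be the sum of the binding constants out of $x$. Let $\delta_x$ be the coordinate vectors of $\mathbb C^n$, and let $V_j$, $V_{\le j}$, $V_{\ge j}$ be the spans of those with the indicated levels. The matrix $A_1$ is triangular with diagonal $-b_x$. It preserves $V_{\le j}$ and is invertible on it for $j<m$. The matrix $A_0$ preserves $V_{\ge j}$, and is invertible on it for $j\ge1$ by diagonal dominance.

An *equilibrium model* is a binding model with detailed balance. Equivalently, $k_{xy}=g_{xy}/w_x$ with $g_{xy}=g_{yx}$ and $w_x>0$. Its stationary weights are $\pi_x(c)=w_xc^{\ell(x)}$.

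For a fixed graph with levels, *generic* means outside a proper algebraic subset of the parameters. These are the constants $k_{xy}$, or $(w,g)$ when we speak of equilibrium models.

### 2.2 The two polynomials of the data

Set

$$H(z,c)=\det(zI-A),\qquad K(z,c)=\gamma\,\mathrm{adj}(zI-A)\,\mathbf 1 .$$

Let $\mathcal T$ be the interval between successive events. A Schur complement, together with $\beta=(zI-A)\mathbf 1-z\mathbf 1$, gives

$$\mathbb E\,e^{-z\mathcal T}=\frac{k_0}{k_0+z+\gamma\mathbf 1-\gamma(zI-A)^{-1}\beta}=\frac{k_0}{k_0+z+zK/H}. \tag{1}$$

We fix $N$ distinct positive doses $c_1,\dots,c_N$. The *data* are the distributions of $\mathcal T$ at these doses.

**Definition 2.** The data of a model are *regular* if:

- **(R1)** $H(\cdot,c_i)$ and $K(\cdot,c_i)$ are coprime for each $i$;
- **(R2)** $(H_z,H_c)\neq(0,0)$ at every complex point of $H=0$ with $c\ne0$;
- **(R3)** as $c\to0^+$ or $c\to+\infty$, the ratio of two different branches $z_i(c)$, $z_j(c)$ of $H=0$ does not tend to $1$.

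Condition (R1) says that (1) has its full number $N$ of poles. Condition (R3) implies that the nonzero eigenvalues of $A_0$, and those of $A_1$, are simple.

**Lemma 3.** *If the data are regular, every affine model with at most $N$ states and the same data has exactly $N$ states and the same $k_0$, $H$ and $K$.*

*Proof.* Formula (1) gives $k_0$ as $z\to\infty$, and then $K/H$ at each dose. By (R1) this fraction is in lowest terms, with a monic denominator of degree $n$. Both polynomials have degree at most $n$ in $c$, so $N$ doses determine them. ∎

In particular, regularity passes to every such model.

### 2.3 Generic data are regular

We use the following dimension count several times.

> **(T)** Suppose that $\kappa$ depends on the parameters and on $s$ auxiliary variables, and that for each value of these variables the map from the parameters to $\kappa$ is a linear isomorphism. Then, for generic parameters, $\kappa$ never meets a given constructible set of codimension greater than $s$.

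We also need two facts on a polynomial $P$ of degree at most one in each variable.

- **(F1)** The irreducible factors of $P$ involve disjoint sets of variables. Hence a minimal set of variables of $P$ that do not occur together in a monomial belongs to a single factor.
- **(F2)** If $P$ is irreducible, the set $\{P=0,\ dP=0\}$ has codimension at least three.

To prove (F2), write $P=u\kappa_e+v$ with $u,v$ coprime and free of the variable $\kappa_e$. A component of codimension at most two would be a component of $\{u=v=0\}$, and thus invariant under translation of $\kappa_e$. This cannot hold for every $e$. (A much stronger statement is proved in [15].)

**Proposition 4.** *Suppose that the OFF states induce a strongly connected subgraph. Then a generic binding model on this graph has regular data, and so does a generic equilibrium model.*

*Proof.* By the matrix-forest theorem [16], $H=z^nP(\kappa)$, where $\kappa_e$ is the rate of the transition $e$ divided by $z$. The monomials of $P$ are the acyclic sets of transitions out of OFF states that contain at most one transition from each state. By (F1), two transitions from the same state lie in one factor, and so do the transitions of a simple cycle of OFF states. Strong connectivity makes $P$ irreducible.

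For equilibrium models, $H\prod_{x\le n}\pi_x=P(\kappa)$. Here $P$ is the spanning tree polynomial of the undirected transition graph with an extra edge from each OFF state to $N$. The variable of an extra edge is $z\pi_x$, and that of an ordinary edge is $g_{xy}c^{\max(\ell(x),\ell(y))}$. Applying (F1) to triangles and parallel edges shows again that $P$ is irreducible. The rest of the proof covers both cases, with denominators cleared in the second.

*(R1).* At a fixed dose, $H$ is irreducible as a polynomial in $z$ and the parameters: it is not divisible by $z$, and it becomes $P$ after $z$ is inverted. It is therefore irreducible over the field of the parameters. Since $K$ is nonzero and of degree $n-1$ in $z$, the two are generically coprime.

*(R2) for $z\ne0$.* By (F2) and (T), the surface $(z,c)\mapsto\kappa$ generically misses the singular points of $P=0$. By Sard's theorem it meets the smooth part transversally.

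*(R2) for $z=0$, and (R3).* Let $F(\zeta)$ be either $H(0,\zeta)$, or the polynomial attached to an edge of the Newton polygon of $H$ at $c=0$ or $c=\infty$. In the second case its nonzero roots are the leading coefficients of the branches with a given exponent.

The polynomial $F$ has degree at most one in each parameter, so a repeated factor can depend only on $\zeta$. Each monomial in the parameters occurs with a single power of $\zeta$, so this factor is a power of $\zeta$. The nonzero roots of $F$ are thus generically simple, which proves both statements. ∎

## 3 Inverse problem

### 3.1 Illustrative example

Take the complete graph on three states, and let the ligand drive the two transitions into ON, at rates $cb_1$ and $cb_2$. The model has seven rates, so one dose cannot identify it. We have

$$H=z^2+(k_{12}+k_{21})z+c\,[(b_1+b_2)z+b_1k_{21}+b_2k_{12}]+c^2b_1b_2,$$

$$K=(\gamma_1+\gamma_2)(z+k_{12}+k_{21})+c\,(\gamma_1b_2+\gamma_2b_1).$$

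The data give $b_1$ and $b_2$ up to relabelling. If $b_1\ne b_2$, two linear systems give the other rates. The variants $M2$, $M4$, $M8$, $M9$ of [1] are subgraphs of this graph, and they are distinguished by which rates vanish.

### 3.2 Eigenvectors on the spectral curve

Fix regular data. By (R2), $H$ has no repeated factor. Let $\mathcal C$ be the smooth projective curve, possibly disconnected, obtained by normalizing $H=0$. The function $c$ has degree $n$ on $\mathcal C$. We call a point *interior* if $c\ne0,\infty$ there, and a *boundary point* otherwise. For a vector of rational functions, $\mathrm{ord}_p$ denotes the smallest order at $p$ of its coordinates.

Put $e_p=\mathrm{ord}_p\,dc$ at interior points and $e_p=0$ at boundary points. At interior points we also have $e_p=\mathrm{ord}_pH_z$, because $dc/H_z=-dz/H_c$ is holomorphic and nonzero.

For a rational function $f$, let $\langle f\rangle(c)$ be the sum of its values at the $n$ points over $c$. The trace of a holomorphic differential is holomorphic. Therefore

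$$\mathrm{ord}_pf\ge-e_p\ \text{ for all $p$ over $c_*$}\quad\Longrightarrow\quad\langle f\rangle\ \text{ is regular at } c_*. \tag{2}$$

For an affine model with these data, choose a column $r$ and a row $l$ of rational functions with $Ar=zr$, $lA=zl$ and $lr=1$. Then $rl$ is the spectral projector, and

$$\mathrm{adj}(zI-A)=H_z\,rl,\qquad \langle rl\rangle=I,\qquad\langle z\,rl\rangle=A. \tag{3}$$

Thus $(\gamma r)(l\mathbf 1)=\rho$, where $\rho=K/H_z$ depends only on the data. By (R1), $\rho$ vanishes identically on no component of $\mathcal C$. The same holds for $z$, since $H(0,c)>0$ for $c>0$. We normalize the eigenvectors so that

$$l\mathbf 1=1,\qquad \gamma r=\rho,\qquad l\beta=-z. \tag{4}$$

**Lemma 5.** *At every point of $\mathcal C$, $\ \mathrm{ord}_p\,r+\mathrm{ord}_p\,l=-e_p$.*

*Proof.* At an interior point, (R2) and Jacobi's formula for the derivative of a determinant show that the adjugate is nonzero. The claim follows from (3).

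For $c>0$, the matrices $e^{tA}$ are substochastic and the eigenvalues $z_j$ of $A$ have negative real parts. Hence $\|(A+\bar z_j)^{-1}\|_\infty\le1/|\mathrm{Re}\,z_j|$, and

$$B_j=(A-z_j)(A+\bar z_j)^{-1}=I-2\,\mathrm{Re}\,z_j\,(A+\bar z_j)^{-1}$$

has norm at most $3$. The projector for $z_i$ is

$$\prod_{j\ne i}\frac{z_i+\bar z_j}{z_i-z_j}\,B_j .$$

By (R3) it stays bounded as $c\to0^+$ and as $c\to+\infty$. So $rl$ has no pole at a boundary point. It is nonzero there, because its trace is one. ∎

From now on, primes refer to a second model with the same data.

**Lemma 6.**

(i) *A rational function $f$ satisfies $\mathrm{ord}_pf\ge\mathrm{ord}_p\,r$ for all $p$ if and only if it is a constant linear combination of the $r_x$. The same holds for $l$.*

(ii) *The matrix $T(c)=\langle r'l\rangle$ has inverse $\langle rl'\rangle$ and satisfies*
$$TA=A'T,\qquad T\mathbf 1=\mathbf 1,\qquad\gamma'T=\gamma .$$
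*It is regular at $c_*$ if $\mathrm{ord}_p\,l=\mathrm{ord}_p\,l'$ at all points over $c_*$. If these orders agree everywhere, $T$ is constant.*

*Proof.* Over a general $c$, the $n$ columns $r(p)$ and the $n$ rows $l(p)$ are dual bases. In particular the $r_x$ are linearly independent, and $f=\sum_x\langle fl_x\rangle r_x$. Under the hypothesis of (i), Lemma 5 and (2) show that the coefficients are regular on $\mathbb P^1$, hence constant. The converse is clear.

The identities in (ii) follow from the same duality and (4). Regularity follows from Lemma 5 and (2). ∎

Lemma 6 is constructive. Given the divisor of $l$, take a basis of its Riemann–Roch space, and the dual basis for the pairing $\langle fg\rangle$. These give $l$ and $r$ up to a constant change of coordinates. Then $A=\langle z\,rl\rangle$, $\gamma=\langle\rho\,l\rangle$ and $\mathbf 1=\langle r\rangle$.

### 3.3 Finiteness of the set of solutions

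**Theorem 7.** *Suppose that the data of an $N$-state model are regular. The affine models with at most $N$ states and the same data fall into at most $2^{n^2}$ classes under the constant transformations*
$$(A,\gamma)\mapsto(TAT^{-1},\gamma T^{-1}),\qquad T\mathbf 1=\mathbf 1.$$
*Only finitely many of these models are binding models.*

*Proof.* Let $\sigma_p$ be the order of the pole of $c$ at $p$, or zero if there is none. By (4), $\mathrm{ord}_p\,l\le0$ and $\mathrm{ord}_p\,\rho\ge\mathrm{ord}_p\,r-\sigma_p$. Lemma 5 gives

$$0\le-\mathrm{ord}_p\,l\le\mathrm{ord}_p\,\rho+e_p+\sigma_p .$$

The right side depends only on the data. By Bézout's theorem for $H$ and $H_z$, its sum over $p$ is at most $n(n-1)+n=n^2$. There are thus at most $2^{n^2}$ choices for the divisor of $l$, and Lemma 6 gives the first statement.

Now fix one class and a representative of it. A binding model in the class is specified by a basis $(\delta_x)$ of $\mathbb C^n$ with $\sum_x\delta_x=\mathbf 1$. It is enough to show that there are finitely many choices for the lines $\mathbb C\delta_x$.

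The nonzero eigenvalues of $A_0$ and of $A_1$ are simple. So each matrix has finitely many invariant subspaces on which it is invertible. As $m\le n$, there are finitely many choices for the spaces $V_{\le j}$ and $V_{\ge j}$, and hence for $V_j=V_{\le j}\cap V_{\ge j}$.

For $j<m$, the block of $A_1$ on $V_j$ has distinct eigenvalues, and its eigenlines are the lines $\mathbb C\delta_x$ of level $j$. An OFF state $y$ of level $m$ unbinds to some state $x$, whose only binding transition leads to $y$. Then $\mathbb C\delta_y$ is spanned by the $V_m$-component of $A_0\delta_x$ if $x$ is OFF, and by that of $A_0\mathbf 1$ if $x=N$. ∎

The complete graph is a binding model with $m=1$ and ON alone at level $1$. It has $N(N-1)$ transitions, and each dose gives at most $2N-2$ numbers besides $k_0$. At least $N/2$ doses are therefore needed for generic finiteness, so the number of doses in Theorem 7 is optimal up to a factor of two.

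## 4 Solution of the inverse problem at equilibrium

**Theorem 8.** *An equilibrium model with $N$ states and regular data is the only equilibrium model with at most $N$ states that has these data. In particular, the data determine its graph, its levels and all its rates.*

*Proof.* By detailed balance, $l$ is a scalar multiple of the row $(\pi_xr_x)_x$, and $\pi_x\beta_x=\pi_N\gamma_x$. The weights $\pi_x$ are finite and nonzero at interior points. At such points it follows that

$$\mathrm{ord}_p(l\beta)-\mathrm{ord}_p\,l=\mathrm{ord}_p(\gamma r)-\mathrm{ord}_p\,r. \tag{5}$$

Together with (4) and Lemma 5, this determines $\mathrm{ord}_p\,l$ from the data. For two equilibrium models, the matrix $T(c)$ of Lemma 6 is therefore a Laurent polynomial. It is real for real $c$, because $TA^j\mathbf 1=A'^j\mathbf 1$ and the vectors $A^j\mathbf 1$ span $\mathbb C^n$ for general $c$.

*The transformation is constant after symmetrization.* Put $c=t^2$ with $t>0$, and $D=\mathrm{diag}(\sqrt{\pi_x/\pi_N})$. The entries of $D$ are monomials in $t$. The matrix $S=DAD^{-1}$ is symmetric, and $s=D\beta=(\gamma D^{-1})^{\mathsf T}$. The real Laurent polynomial $U(t)=D'TD^{-1}$ satisfies

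$$US=S'U,\qquad Us=s',\qquad U^{\mathsf T}s'=s .$$

So $U^{\mathsf T}U$ commutes with $S$ and fixes $s$. For general $t$, the vector $s$ is cyclic for $S$, since $l\beta=-z$. Hence $U(t)$ is orthogonal. A Laurent polynomial that is bounded on $(0,\infty)$ is constant, so $U$ is constant.

*The transformation is a permutation.* Extend $U$ to $\mathbb C^N$ by fixing $\delta_N$. Since $\gamma\mathbf 1=\gamma'\mathbf 1$, it conjugates the two full symmetrized generators. These have the form

$$\hat S(t)=S_0+tS_1+t^2S_2 .$$

Here $S_2=-\mathrm{diag}(b_x)$. The matrix $S_1$ has the entries $\sqrt{k_{xy}k_{yx}}$ between adjacent levels and zeros elsewhere.

The nonzero $b_x$ of the OFF states are distinct. So $U$ sends $\delta_x$ to plus or minus a coordinate vector for each OFF state of level less than $m$. It also sends $V_m$, the kernel of $S_2$ on the OFF states, to $V'_{m'}$.

Let $y$ be an OFF state of level $m$, and let $y\to x$ be an unbinding transition. By (B3), the $V_m$-component of $S_1\delta_x$ is a positive multiple of $\delta_y$. By (B3) for the second model, the $V'_{m'}$-component of $S_1'U\delta_x$ has at most one nonzero coordinate. Thus $U\delta_y$ is also plus or minus a coordinate vector.

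The off-diagonal entries of $\hat S$ and $\hat S'$ are nonnegative, the graph is connected, and $U$ fixes $\delta_N$. All signs are therefore positive, and $\hat S=\hat S'$ after relabelling. Finally, the kernel of $\hat S(t)$ is spanned by $(\sqrt{\pi_x})_x$, so $\hat S(t)$ determines $R(c)$. ∎

## 5 Solution of the inverse problem out of equilibrium

Without detailed balance, (5) is lost and the data do not immediately give the divisor of $l$. We recover it from the grading.

### 5.1 All-or-nothing models

**Definition 9.** A binding model is *all-or-nothing* if:

- **(N1)** $m\ge3$, state $1$ is the only state of level $0$, and ON is the only state of level $m$;
- **(N2)** the set $Y$ of states of level $m-1$ has $d\ge3$ elements, two of which unbind to a common state;
- **(N3)** the undirected graph of reversible transitions remains connected after the deletion of any one state.

For such a model, $\gamma$ and $\beta/c$ are constant, with positive entries on $Y$ and zeros elsewhere. Also $n\ge m+2$.

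Throughout this section we fix an all-or-nothing model with generic rates. Its data are regular by Proposition 4. A *competitor* is any binding model with at most $N$ states and the same data. Nothing is assumed about the graph or the rates of a competitor.

We may take the rate constants of the fixed model to be algebraically independent over $\mathbb Q(c_1,\dots,c_N)$. Indeed, the set of constants for which uniqueness fails is semialgebraic. If it contains no such point, it has empty interior and lies in a proper algebraic subset.

Write $\deg r=-\sum_p\mathrm{ord}_p\,r$, and similarly for $l$.

**Lemma 10.** *The curve $\mathcal C$ is a smooth plane curve of degree $n$, and is thus irreducible. The function $c$ is unramified over $0$ and $\infty$. Every competitor has $m'=m$, with ON as its only state of level $m$. Moreover $\deg r=\deg l=\deg r'=\deg l'$.*

*Proof.* By (N1), $A_1$ is invertible and zero is a simple eigenvalue of $A_0$. By (R3), both matrices have simple spectrum. Together with (R2), this gives the statements on $\mathcal C$.

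These spectra are read from $H$, so a competitor has them too. All its OFF states have $b'_x>0$, and hence ON is alone at level $m'$. The closed classes of $R'_0$ lie in level $0$, and each gives a zero eigenvalue of $A'_0$. There is therefore exactly one.

Now $H(0,c)$ is the sum of the weights of the spanning trees directed towards ON. Each tree has at least $m'$ binding transitions. Some tree has exactly $m'$: take a binding path from the closed class to ON, and attach the other states by transitions of $R'_0$. So $H(0,c)$ vanishes at $c=0$ to order $m'$. The same argument gives the order $m$.

Let $g$ be the genus of $\mathcal C$. Suppose that $\mathrm{ord}_pf\ge\mathrm{ord}_p\,r$ everywhere, with strict inequality over $\infty$. The constants $\langle fl_x\rangle$ vanish at $\infty$, so $f=0$. Riemann's inequality then gives $\deg r\le g+n-1$, and the same holds for $l$. By Lemma 5 and the Riemann–Hurwitz formula, $\deg r+\deg l=2g-2+2n$. Both degrees therefore equal $g+n-1$, for the model and for every competitor. ∎

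### 5.2 Vanishing of the eigenvectors

For a linear form in $r$, write $\nu_p(\alpha r)=\mathrm{ord}_p(\alpha r)-\mathrm{ord}_p\,r$. Use the same notation for linear forms in $l$.

A point over $0$ corresponds to an eigenvalue of $A_0$, and a point over $\infty$ to an eigenvalue of $A_1$. The *level* $j$ of the point is that of the diagonal block containing this eigenvalue. Over each of $0$ and $\infty$ there are $\dim V_j$ points of level $j$.

Let $\Lambda=\mathrm{diag}(c^{\ell(x)})$. The matrix $\tilde R=\Lambda R\Lambda^{-1}=\tilde R_0+c\tilde R_1$ is again affine in $c$. The binding entries now belong to $\tilde R_0$, the unbinding entries belong to $\tilde R_1$, and the diagonal blocks are unchanged. The OFF blocks of $\tilde R_0$ and $\tilde R_1$ thus have simple spectrum. Hence the projector $\Lambda\,rl\,\Lambda^{-1}$, with $\Lambda$ restricted to the OFF states, is regular at the boundary points.

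At a boundary point of level $j$, the block of level $j$ of $rl$ has trace one. So some $x_0$ of level $j$ has $\nu_p(r_{x_0})=\nu_p(l_{x_0})=0$. The row and the column $x_0$ of the conjugated projector give

$$\nu_p(l_x)\ge\ell(x)-j\ \text{ over }0,\qquad\nu_p(r_x)\ge\ell(x)-j\ \text{ over }\infty. \tag{6}$$

These inequalities also hold for every competitor, with its own levels. To obtain equalities for the generic model, we use a count of the kind familiar from structural controllability [17].

**Lemma 11.** *Let $M(k)$ be a square matrix whose row $x$ is linear in the constants of the transitions leaving $x$, and whose nonzero off-diagonal entries are distinct constants. For a nonempty set $\Omega$ of states, let $\partial\Omega$ be the set of $x\notin\Omega$ with $M_{xy}\ne0$ for some $y\in\Omega$. The values of $k$ for which $I-M(k)$ has a right kernel vector with support $\Omega$ form a constructible set of codimension at least $1+|\partial\Omega|$. The same holds for left kernel vectors, with $M_{yx}$ in place of $M_{xy}$.*

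*Proof.* First replace $I$ by a diagonal matrix of free variables $\zeta_x$. The matrix then ranges over all matrices with the given off-diagonal pattern. A kernel vector with support $\Omega$ has $|\Omega|-1$ parameters. It imposes $|\Omega|+|\partial\Omega|$ nontrivial linear conditions, on different rows or on different columns. This gives the bound in the space of all $(\zeta,k)$.

The set in question is invariant under scaling $\zeta_x$ together with the constants leaving $x$. So the bound also holds on the slice where every $\zeta_x=1$. ∎

**Lemma 12.** *The generic model satisfies:*

(i) *at a point of level $j$ over $0$, $\ \nu_p(\gamma r)=0$ and $\nu_p(l\beta)=m-j$;*

(ii) *at a point of level $j$ over $\infty$, $\ \nu_p(\gamma r)=m-1-j$, $\ \nu_p(l\beta)=-1$ and $\nu_p(r_1)=0$;*

(iii) *at an interior point, $\min_{x\in Y}\nu_p(r_x)=\min_{x\in Y}\nu_p(l_x)=0$, and $\nu_p(l\beta)>0$ implies $\nu_p(l_1)=0$.*

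*Proof.* The five quantities in (i) and (ii) are at least as large as stated, by (6) and the form of $\gamma$ and $\beta$. Suppose that one of the first four is larger. Take the leading coefficient of $r$, $l\Lambda^{-1}$, $\Lambda r$ or $l$, respectively, and append a zero coordinate. We obtain, in the same order, a right eigenvector of $R_0$, a left eigenvector of $\tilde R_0$, a right eigenvector of $\tilde R_1$, or a left eigenvector of $R_1$, which vanishes at $N$. If the fifth quantity is larger, a right eigenvector of $A_1$ vanishes at $1$.

Every state leads to $N$ by binding, is reached from $N$ by unbinding, and is reached from $1$ by binding. So $\partial\Omega\neq\emptyset$ in all five cases. Lemma 11 and (T), with the eigenvalue as auxiliary variable, exclude every nonzero eigenvalue.

The eigenvalue zero occurs only at the point of level $0$ over $0$. There the right eigenvector is $\mathbf 1$, so $\nu_p(\gamma r)=0$ and $\nu_p(l\mathbf 1)=0$. Hence $\nu_p(l\beta)=\mathrm{ord}_p\,z$. This equals $m$, because $H_z\ne0$ at $p$ and $H(0,c)$ has order $m$.

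Suppose that (iii) fails at a point with $z\ne0$. Appending a zero gives a kernel vector of $zI-R(c)$ with at least two zero coordinates. By (N3), its support has $|\partial\Omega|\ge2$. Lemma 11 and (T), with auxiliary variables $z$ and $c$, exclude this.

It remains to treat $z=0$. Consider the spanning tree polynomial $\det(-A)$ as a polynomial in the rates. For a reversible pair $x\rightleftarrows y$ of OFF states, both transitions occur in it by (N3), but never together. Two transitions from one state never occur together either. By (F1) and (N3), $\det(-A)$ is irreducible.

Its common zeros with any principal minor of order $n-1$ thus have codimension at least two. By (T), the diagonal entries of $\mathrm{adj}(-A)$ are nonzero at the interior points with $z=0$. So $\nu_p(r_x)=\nu_p(l_x)=0$ there, for every $x$. ∎

### 5.3 Two curves of low degree

Define two effective divisors by summing over the interior points:

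$$Z^+=\sum_p\nu_p(\gamma r)\,p,\qquad Z^-=\sum_p\nu_p(l\beta)\,p .$$

Since $-zK=H_z(\gamma r)(l\beta)$, their sum is the interior part of the zero divisor of $zK$. A competitor therefore gives another splitting of the same divisor:

$$Z'^++Z'^-=Z^++Z^- . \tag{7}$$

The interior points with $z=0$ belong to $Z^-$ and to $Z'^-$, because $l\beta=-z\,l\mathbf 1$. Such points exist, since $H(0,c)$ has degree $n$ and order $m<n$ at zero.

Summing $\nu_p$ over all points and using Lemmas 10 and 12, we find

$$\deg Z^+=\deg r-\sum_{x\le n}(m-1-\ell(x))=\deg Z^- . \tag{8}$$

Let $\mathcal P$ be the space of polynomials in $z,c$ of total degree at most $n-m$. Restriction to $\mathcal C$ is injective on $\mathcal P$. For an effective interior divisor $J$, let $W(J)\subset\mathcal P$ be the subspace of polynomials that vanish on $J$, with multiplicities. Set

$$\Phi=c^{-m}\,[\mathrm{adj}(zI-A)\beta]_1=c^{-m}H_z\,r_1\,(l\beta),$$

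$$\Psi=[\gamma\,\mathrm{adj}(zI-A)]_1=H_z\,(\gamma r)\,l_1 ,$$

where the second equalities hold on $\mathcal C$.

The entry $(x,y)$ of the adjugate is a sum over the simple paths from $x$ to $y$ through OFF states. Each term is the product of the rates on the path and the complementary principal minor. A path from $1$ to $Y$ has at least $m-1$ binding transitions. A path from $Y$ to $1$ has at least $m-1$ transitions whose rate is constant. Hence $\Phi,\Psi\in\mathcal P$. Both are positive for $z,c>0$, and

$$\Phi\in W(Z^-),\qquad\Psi\in W(Z^+).$$

By Lemma 10, the same construction applies to a competitor, using any of its states $1'$ of level $0$. It gives nonzero polynomials $\Phi'\in W(Z'^-)$ and $\Psi'\in W(Z'^+)$. This is the constraint that selects the splitting.

**Lemma 13.** *For the generic model:*

(i) *$W(Z^-)=\mathbb C\Phi$ and $W(Z^+)=\mathbb C\Psi$;*

(ii) *if $0\ne J\le Z^-$, then $\dim W(Z^--J)\le\deg J$.*

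*Proof.* The function $H_z$ has order $0$ over $0$ and order $-(n-1)$ over $\infty$.

(i) For $F\in W(Z^-)$, put $f=c^mF/(H_z\,l\beta)$. By Lemmas 5 and 12, $\mathrm{ord}_pf-\mathrm{ord}_p\,r$ is:

- at least $0$ at interior points;
- at least $-n+(n-1)+1=0$ over $\infty$;
- at least $m-(m-j)=j$ at a point of level $j$ over $0$.

By Lemma 6, $f=\alpha r$ for a constant row $\alpha$. This row annihilates the right eigenvectors of $A_0$ of positive level, which span $V_{\ge1}$. So $f$ is a multiple of $r_1$, and $F$ is a multiple of $\Phi$.

For $F\in W(Z^+)$, put $f=F/(H_z\,\gamma r)$. Now $\mathrm{ord}_pf-\mathrm{ord}_p\,l$ is at least $0$ where $c$ is finite. At a point of level $j$ over $\infty$, it is at least

$$-(n-m)+(n-1)-(m-1-j)=j .$$

So $f=l\alpha$, where the constant column $\alpha$ is annihilated by the left eigenvectors of $A_1$ of positive level. These span the rows that vanish at $1$. Thus $f$ is a multiple of $l_1$, and $F$ is a multiple of $\Psi$.

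(ii) We first prove a Cayley–Bacharach property: $W(Z^--q)=W(Z^-)$ for every point $q$ of $Z^-$. Let $F\in W(Z^--q)$. By Lemma 12(iii), we can choose $x\in Y$ with $\nu_q(l_x)=0$. Consider

$$\omega=c\,F\,\frac{l_x}{l\beta}\,\frac{dc}{H_z}.$$

At interior points, $\omega$ has at most a simple pole at $q$ and no other pole. At a point of level $j$ over $0$, its order is at least $1+(m-1-j)-(m-j)=0$, by (6) and Lemma 12. Over $\infty$, its order is at least

$$-1-(n-m)+1+(n-3)=m-3\ge0 .$$

By the residue theorem, $\omega$ has no pole at $q$ either. Thus $F\in W(Z^-)$.

Removing the first point of $J$ from $Z^-$ therefore leaves the dimension equal to one. Each further point raises it by at most one. ∎

### 5.4 Uniform position

The curve $\mathcal C$, the divisor $Z^-$ and the polynomial $\Phi$ do not depend on $\gamma$. By Lemma 12(iii), for generic $\gamma$ the divisor $Z^+$ is the hyperplane section defined by $\gamma$ for the map

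$$\varphi=[\,r_x\,]_{x\in Y}:\mathcal C\to\mathbb P^{d-1}.$$

We use Harris's uniform position theorem [18, Ch. III, §1]. *For an irreducible nondegenerate complex curve in $\mathbb P^s$, $s\ge2$, and a given linear system on its normalization, any two subsets of equal size of a general hyperplane section impose the same number of conditions on the system.*

**Lemma 14.** *The divisor $Z^+$ consists of distinct points, and avoids $Z^-$ and the zeros of $\Phi$. For every $0\le J\le Z^-$, a polynomial in $W(J)$ that vanishes at $\dim W(J)$ points of $Z^+$ vanishes on all of $Z^+$.*

*Proof.* The first sentence follows from Bertini's theorem. The image of $\varphi$ is nondegenerate, since the $r_x$ are independent. The second sentence thus follows from uniform position, once we show that $\varphi$ is birational onto its image.

Suppose that it is not. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the constants leaving the levels $0,\dots,m-2$. Let $\theta$ be the family of constants leaving $Y$, and let $\mu$ be their number. Take a point $p=(z,c)$ that is generic over $\mathbb F(\theta)$, and a different point $\hat p=(\hat z,\hat c)$ with the same image. Then $\hat p$ is generic too.

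Scale the two right eigenvectors so that they have the same restriction $v$ to $Y$, with one coordinate equal to $1$. The $v_x$ are nonzero and pairwise distinct. Write $r_y$ and $\hat r_y$ for the coordinates of these scaled vectors.

The block of $zI-A$ on the levels below $m-1$ is invertible at both points, because its determinant has degree less than $n$. The coordinates at these levels are therefore

$$r_y=\eta_y(z,c,v),\qquad\hat r_y=\eta_y(\hat z,\hat c,v),$$

where $\eta_y$ is a rational function over $\mathbb F$ that tends to zero as $z\to\infty$.

Put $\mathbb L=\mathbb F(z,c,\hat z,\hat c,v)$. For $x\in Y$, row $x$ of the eigenvector equation reads

$$z\,v_x=-c\,v_x\,b_x+\sum_yk_{xy}\,(r_y-v_x), \tag{9}$$

where the sum is over the transitions from $x$ to OFF states. There is a second such equation at $\hat p$. Both are affine equations over $\mathbb L$ for the constants leaving $x$. Call $x$ *degenerate* if they are proportional, and let $a$ be the number of degenerate states.

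Then $\theta$ satisfies $2d-a$ independent affine equations over $\mathbb L$. Since $\mathbb L(\theta)$ has transcendence degree at least $\mu+1$ over $\mathbb F$, we get

$$\mathrm{trdeg}_{\mathbb F}\,\mathbb L\ge2d-a+1 . \tag{10}$$

The field $\mathbb L$ has $d+3$ generators. As $d\ge3$, this excludes $a=0$.

So some $x$ is degenerate. Then $(\hat z,\hat c)=(tz,tc)$ with $t\ne1$, and

$$\hat r_y-t\,r_y=(1-t)\,v_x \tag{11}$$

for every degenerate $x$ and every transition $x\to y$ to an OFF state. The two states in (N2) cannot both be degenerate, since their $v_x$ differ. Hence $a\le d-1$.

By (10), the $d+2$ generators $z,c,t,v$ of $\mathbb L$ are then algebraically independent. For an unbinding transition $x\to y$ from a degenerate state, (11) is thus an identity of rational functions. Letting $z\to\infty$ gives $(1-t)v_x=0$, a contradiction. ∎

### 5.5 Uniqueness

**Theorem 15.** *Fix the graph and levels of an all-or-nothing model with $N$ states, and fix $N$ distinct positive doses. For generic rate constants, the model is the only binding model with at most $N$ states that has its time-to-event distributions at these doses.*

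*Proof.* Consider a competitor.

*Step 1: the splitting is the same.* By (7) and Lemma 14, we can write $Z'^\pm=I^\pm+J^\pm$ with effective divisors satisfying

$$I^++I^-=Z^+,\qquad J^++J^-=Z^- .$$

We have $J^-\ne0$, because of the points with $z=0$. Suppose that also $J^+\ne0$.

Then $\Psi'\in W(J^+)$ and $\Phi'\in W(J^-)$ each vanish at some point of $Z^-$. The polynomial $\Psi$ vanishes at no such point, by Lemmas 12(iii) and 14. By Lemma 13(i), neither $\Psi'$ nor $\Phi'$ vanishes on all of $Z^+$. They do vanish on $I^+$ and $I^-$ respectively. Lemmas 14 and 13(ii) now give

$$\deg I^+<\dim W(J^+)\le\deg J^-,\qquad\deg I^-<\dim W(J^-)\le\deg J^+ .$$

Adding these inequalities contradicts (8).

Hence $J^+=0$ and $J^-=Z^-$, so $\Phi'$ is a multiple of $\Phi$. As $\Phi$ has no zero on $Z^+$, we get $I^-=0$. Thus $Z'^\pm=Z^\pm$.

*Step 2: the transformation is constant.* By Step 1 and (4), $\mathrm{ord}_p\,r'=\mathrm{ord}_p\,r$ at interior points. Since $\Phi'$ is a multiple of $\Phi$, the function $r'_{1'}$ is a multiple of $r_1$. Lemma 12 gives

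$$\mathrm{ord}_p\,r'\le\mathrm{ord}_p\,r_1=\mathrm{ord}_p\,r\ \text{ over }\infty,\qquad\mathrm{ord}_p\,r'\le\mathrm{ord}_p\,\rho=\mathrm{ord}_p\,r\ \text{ over }0 .$$

Since $\deg r'=\deg r$, equality holds everywhere. By Lemmas 5 and 6, $T$ is constant.

*Step 3: the transformation is a permutation.* In either model, the eigenvector of $A_1$ for $-b_x$ is $\delta_x$ plus terms of lower level. By (B1) and (B2), every OFF state is the target of an unbinding transition.

It follows that $V_{\le m-2}$ is spanned by the eigenvectors of $A_1$ that $\gamma$ annihilates. For $j\le m-2$, the space $V_{\le j-1}$ is spanned by the eigenvectors of $A_1$ in $V_{\le j}$ whose image under $A_0$ stays in $V_{\le j}$. Therefore $TV_{\le j}=V'_{\le j}$ for all $j$, and the two models have levels of the same sizes.

Let $p$ be a point over $0$, of level $j$ in the model and of level $j'$ in the competitor. By Step 2, Lemma 12 and (6),

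$$m-j=\nu_p(l\beta)=\nu_p(l'\beta')\ge m-j' .$$

So $j'\ge j$ at every such point, and equality follows from the sizes of the levels. The space $V_{\ge j}$ is spanned by the eigenvectors of $A_0$ of level at least $j$. Hence $TV_{\ge j}=V'_{\ge j}$.

Thus $T$ is block diagonal. On each level it conjugates $\mathrm{diag}(b_x)$, whose entries are distinct, to $\mathrm{diag}(b'_x)$. So $T$ has one nonzero entry in each row and column. Since $T\mathbf 1=\mathbf 1$, it is a permutation matrix. ∎

## 6 Model degeneracy effects

Some restriction on the action of the dose is necessary. If the dose only multiplies the rates out of ON, it only multiplies $K$ by $c$. The variants of [1] then remain indistinguishable at all doses. This situation is excluded by Definition 1.

Theorem 15 also fails for general binding models. Take the complete graph on four states, with $m=1$, $A_1=-B=-\mathrm{diag}(1,2,3)$ and $\gamma=(1,1,1)$. Consider

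$$A_0=\begin{pmatrix}-5&1&4\\2&-3&1\\1&1&-2\end{pmatrix},\qquad A_0'=\begin{pmatrix}-5&3&2\\1&-3&2\\1&1&-2\end{pmatrix}.$$

With $u=z+c+5$, $v=z+2c+3$ and $w=z+3c+2$, both models have

$$H=uvw-7z-15c-30,\qquad K=uv+uw+vw+10z+21c+41 .$$

They have the same distribution at every dose. They are not relabellings of each other, since the $b_x$ are distinct.

The two models differ by exchanging one point of $Z^+$ with one point of $Z^-$. In coordinates $(z,c)$, the first model has:

- the right eigenvector $\mathsf r=(1,-1,0)^{\mathsf T}$ at $p=(-7,1)$, with $\gamma\mathsf r=0$;
- the left eigenvector $\mathsf l=(1,-2,1)$ at $q=(-12,4)$, with $\mathsf l\mathbf 1=\mathsf lB\mathbf 1=0$.

Put $\Pi=\mathsf{rl}/(\mathsf{lr})$. The Darboux transformation

$$T(c)=I+\frac{c_q-c_p}{c-c_q}\,\Pi$$

fixes $\mathbf 1$ and $\gamma$. It gives $TAT^{-1}=A+(c_q-c_p)(B\Pi-\Pi B)$, which is the second model.

The curves $H=0$ and $K=0$ cross transversally at $p$ and $q$, with Jacobians $2$ and $24$. Both points therefore persist, as real points of $Z^+$ and $Z^-$, when the rates are perturbed. The formula then still gives a second model with positive rates. So uniqueness fails on an open set of rates, and finiteness is the best general conclusion out of equilibrium.

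## 7 Application to transcriptional bursting models

We consider a promoter with one productive state. We assume that a transcription factor binds by mass action, and that its concentration is known and constant during each recording. Initiation times can be extracted from live imaging as in [3]. If the concentrations are known only up to a common factor, the binding constants are recovered up to that factor.

**Equilibrium promoters.** Theorem 8 and Proposition 4 apply to allosteric schemes with any number of conformations and sites. It suffices that the scheme be a binding model whose OFF states communicate, with generic rates subject only to detailed balance. The productive state may lie at any level. By comparison, the mean response

$$\frac{w_Nc^{\ell(N)}}{\sum_xw_xc^{\ell(x)}}$$

contains at most $m+1$ numbers, and none of them is a time scale.

**Promoters that consume energy.** A standard model of this kind has the subsets of $m$ sites as its states, with a free rate for every binding and unbinding step [19].

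**Corollary 16.** *Let $m\ge3$, and let such a promoter be productive exactly when all sites are occupied. For generic values of its $m2^m$ rate constants, the distributions of the initiation intervals at $2^m$ doses determine the number of sites, the graph and all rates, among binding models with at most $2^m$ states.*

*Proof.* The $m$-cube remains connected after the deletion of a vertex. It has $m$ states at level $m-1$, and any two of them unbind to a common state. Theorem 15 applies. ∎

For three sites, eight doses determine 24 transition rates, whereas one dose gives 14 numbers besides $k_0$. The conclusion also holds for generic rates on any graph obtained by adding conformational transitions, such as the sliding of a factor between sites.

Since the rates determine the stationary fluxes, the data determine the entropy production of the hidden chain as well. This is so although the observed renewal process is invariant under time reversal. Detailed balance can also be tested directly on regular data. At equilibrium, (5) gives $Z^+=Z^-$, so every interior zero of $zK$ on $\mathcal C$ has even multiplicity. For the generic models of Theorem 15, the points of $Z^+$ are simple zeros.

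## 8 Conclusion and perspectives

At one dose, the inverse problem concerns a rational function of one variable. It allows at most $2N-1$ rates and leaves the graph ambiguous. A series of doses replaces this function by a plane curve with a divisor. For binding models with regular data, this gives finitely many solutions and at most one equilibrium solution. For generic all-or-nothing models it gives a single solution.

Several questions remain open. Out of equilibrium, we have proved only finiteness for models outside Definition 9, such as those with several saturated states. We have not decided whether an equilibrium all-or-nothing model can have a competitor without detailed balance. Sparse graphs may need far fewer than $N$ doses. Models with several productive states need a matrix version of (1). Finally, we have not studied sampling error, and resolving many exponentials at each dose will be the main practical limit.

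## References

1. O. Radulescu, D. Grigoriev, M. Seiss, M. Douaihy, M. Lagha, E. Bertrand. Identifying Markov chain models from time-to-event data: an algebraic approach. arXiv:2311.03593.
2. K. Tantale et al. Stochastic pausing at latent HIV-1 promoters generates transcriptional bursting. *Nat. Commun.* 12 (2021), 4503.
3. M. Douaihy, R. Topno, M. Lagha, E. Bertrand, O. Radulescu. BurstDeconv: a signal deconvolution method to uncover mechanisms of transcriptional bursting in live cells. *Nucleic Acids Res.* 51 (2023), e88.
4. D. R. Fredkin, J. A. Rice. On aggregated Markov processes. *J. Appl. Probab.* 23 (1986), 208–214.
5. P. Kienker. Equivalence of aggregated Markov models of ion-channel gating. *Proc. R. Soc. Lond. B* 236 (1989), 269–309.
6. W. J. Bruno, J. Yang, J. E. Pearson. Using independent open-to-closed transitions to simplify aggregated Markov models of ion channel gating kinetics. *Proc. Natl. Acad. Sci. USA* 102 (2005), 6326–6331.
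7. I. Siekmann. Modelling ion channels with a view towards identifiability. *Bull. Math. Biol.* 88 (2026), 2.
8. N. Meshkat, S. Sullivant. Identifiable reparametrizations of linear compartment models. *J. Symb. Comput.* 63 (2014), 46–67.
9. N. Meshkat, A. Shiu. Structural identifiability of compartmental models: recent progress and future directions. arXiv:2507.04496.
10. T. R. Middendorf, R. W. Aldrich. Structural identifiability of equilibrium ligand-binding parameters. *J. Gen. Physiol.* 149 (2017), 105–119.
11. A. C. Dixon. Note on the reduction of a ternary quantic to a symmetrical determinant. *Proc. Cambridge Philos. Soc.* 11 (1902), 350–351.
12. V. Vinnikov. Complete description of determinantal representations of smooth irreducible curves. *Linear Algebra Appl.* 125 (1989), 103–140.
13. A. Beauville. Determinantal hypersurfaces. *Michigan Math. J.* 48 (2000), 39–64.
14. D. Plaumann, C. Vinzant. Determinantal representations of hyperbolic plane curves: an elementary approach. *J. Symb. Comput.* 57 (2013), 48–60.
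15. D. Bath, M. Mustață, U. Walther. Singularities of square-free polynomials. Preprint, 2024.
16. S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods* 3 (1982), 319–329.
17. C.-T. Lin. Structural controllability. *IEEE Trans. Automat. Control* 19 (1974), 201–208.
18. E. Arbarello, M. Cornalba, P. A. Griffiths, J. Harris. *Geometry of Algebraic Curves*, Vol. I. Springer, 1985.
19. J. Estrada, F. Wong, A. DePace, J. Gunawardena. Information integration and energy expenditure in gene regulation. *Cell* 166 (2016), 234–244.
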